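# Unitarity and Loss in the Scattering Matrix of a Finite Scrambler

Claude

*Autonomous unpublished manuscript*

**Abstract.** Out-of-time-ordered correlators of two subsystems can be read as elements of a scattering matrix $\mathcal S$, and scrambling is called coherent when $\mathcal S$ is unitary. We ask when this happens in a finite-dimensional system at non-zero temperature. For a GUE Hamiltonian divided into two large complementary parts, we find a sharp transition at $Jt\approx1.13$, the same at every fixed temperature. Before it, all but a vanishing fraction of the singular values of $\mathcal S$ are bounded; after it, they have a power-law tail. For an arbitrary Hamiltonian, we give a necessary and sufficient condition for unitarity at a single time. The two operator algebras must form a non-degenerate commuting square, on which the thermal state differs from a trace only through operators that do not scatter. Finally, we show that the commutator–anticommutator correlator, proposed as a signature of unitarity, can certify its failure. For Pauli-type operators on maximally mixed subsystems whose time-ordered correlators factorize, it bounds the probability lost by $\mathcal S$ from below, with the optimal exponent in the injected energy.

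---

In a holographic system, an out-of-time-ordered correlator is the overlap of an incoming and an outgoing state in a collision near a horizon [2]. Kitaev and Suh used this picture to distinguish coherent from incoherent scrambling [3]. Vijay and Vishwanath [1] defined a scattering matrix $\mathcal S$ for an arbitrary many-body system, with no reference to a bulk. To test its unitarity they compared

$$
C_\beta(t)=\tfrac12\big\langle|[V(t),W]|^2\big\rangle_\beta,\qquad
D_\beta(t)=\tfrac12\big\langle[V(t),W]\{V(t),W\}\big\rangle_\beta . \tag{1}
$$

They argued that unitarity requires $C_\beta\sim|D_\beta|^2$ for some normalized $V$ and $W$. A Hamiltonian from the Gaussian unitary ensemble (GUE) passes this test at early times and low temperatures.

This leaves a more basic question: for which Hamiltonians is $\mathcal S$ actually unitary? Calculations for random Hamiltonians concern individual correlators [1, 7, 8]. Inelastic scattering has been analyzed in large-$N$ models [4]. Guo and Swingle [5] split a regularized squared commutator into an elastic part and a non-negative inelastic part, which they evaluate in such models. Penington and Tabor [6] realize the unitary gravitational scattering matrix on infinite-dimensional algebras of type III. We know of no characterization of unitarity for finite systems, and of no model-independent positive lower bound on its violation. This paper provides both.

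We first study the whole matrix $\mathcal S$ for a random Hamiltonian. When the two subsystems are small, it is a contraction, and passes the test of Ref. [1] while losing a finite fraction of what it scatters. When they are large and fill the system, its singular values undergo a transition before the time $t_0\approx1.916/J$ at which $C_\beta$ first reaches its asymptotic value.

We then turn to arbitrary finite-dimensional Hamiltonians and characterize unitarity. One consequence is that a unitary $\mathcal S$ has $D_\beta=0$, unless each subsystem contains a non-scalar operator that does not scatter. We end with a quantitative counterpart. For maximally mixed subsystems with factorized time-ordered correlators, and Pauli-type operators that inject a bounded energy in units of the temperature, the relation $C_\beta\sim|D_\beta|^2$ forces a loss of probability of order $C_\beta$. All proofs are in the appendices.

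## I. The Scattering Matrix of a Random Hamiltonian

### A. Defining the Matrix

Let $\mathcal H_A\otimes\mathcal H_B\otimes\mathcal H_R$ have dimension $N<\infty$. The *probes* $A$ and $B$ have dimensions $a,b\ge2$ and operator algebras $\mathcal A,\mathcal B$. The rest of the system, $R$, may be trivial. We write $\operatorname{tr}$ for a normalized trace. The letters $p$ and $q$ run over the Weyl (generalized Pauli) operators of $A$ and $B$.

Let $U=e^{-iHt}$ and $V(t)=UVU^\dagger$. Expectation values are taken in the Gibbs state $\rho$, with $0\le\beta<\infty$. We identify an operator $x$ with the state it creates from the thermofield double, so that

$$
(x,y)=\langle x^\dagger y\rangle,\qquad \|x\|^2=(x,x).
$$

The space of incoming states is

$$
\mathcal K=\operatorname{span}\{WV(t):V\in\mathcal A,\ W\in\mathcal B\},
$$

and $\Pi$ is the orthogonal projection onto it.

Up to normalization, Ref. [1] defines $\mathcal S$ as the operator on $\mathcal K$ with diagonal elements

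$$
\big(WV(t),\,\mathcal S\,WV(t)\big)=\langle V(t)^\dagger W^\dagger V(t)W\rangle .
$$

Hermitian $V,W$ alone do not determine $\mathcal S$, so we impose this for all $V\in\mathcal A$ and $W\in\mathcal B$. Polarizing in $V$ and then in $W$ gives

$$
\mathcal S\,[WV(t)]=\Pi\,[V(t)W]. \tag{2}
$$

Such an operator exists whenever the $a^2b^2$ states $q\,p(t)$ are linearly independent. They are independent at $t=0$, and hence, by analyticity, at all but isolated times.

We call the probes *relaxed* if they are maximally mixed and their time-ordered correlators factorize:

$$
\langle V_1(t)WV_2(t)\rangle=\operatorname{tr}(V_1V_2)\operatorname{tr}W,\qquad
\langle W_1V(t)W_2\rangle=\operatorname{tr}V\operatorname{tr}(W_1W_2). \tag{3}
$$

In the rest of this section $H=OH_0O^\dagger$, where $H_0$ is diagonal and $O$ is an independent Haar unitary. We assume that, almost surely, $\|H_0\|_{\rm op}$ is eventually bounded by a fixed constant and the eigenvalue distribution converges to a fixed measure $\mu$ with an even density. Set

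$$
\phi_\beta(t)=\frac{\int e^{-(\beta+it)E}\,d\mu}{\int e^{-\beta E}\,d\mu},\qquad \phi=\phi_0,\qquad J^2=\int E^2\,d\mu .
$$

For the GUE, $\phi(t)=\mathsf J_1(2Jt)/Jt$, where $\mathsf J_n$ is a Bessel function. Limits are taken in probability, at fixed $t$ and $\beta$.

### B. Small Probes

**Proposition 1.** *Let $N\to\infty$ with $a,b$ fixed. Then (3) holds in the limit. In the basis $q\,p(t)$, the matrix $\mathcal S$ converges to a diagonal matrix. Its entry is $1$ if $p=1$ or $q=1$, and $\phi_\beta(t)\phi(t)^3$ otherwise.*

The non-trivial entry is the correlator found in Ref. [1]. Because the off-diagonal entries vanish, the probability $\epsilon=1-|\phi_\beta\phi^3|^2$ leaves $\mathcal K$ altogether. For Pauli operators, expanding the large-$N$ expressions gives

$$
\lim_{t\to0}\frac{\epsilon}{2C_\beta}
=\frac{\operatorname{Var}_\beta H+3J^2}{\langle H\rangle^2+\operatorname{Var}_\beta H+3J^2}. \tag{4}
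$$

For the GUE, $|\langle H\rangle|\le2J$, so this ratio is at least $3/7$ at every temperature. Unitarity therefore fails at the same order in $t$ at which $C_\beta$ first appears.

### C. Complementary Probes

Now let $R$ be trivial, so that $\mathcal A$ and $\mathcal B$ are as large as two commuting algebras can be. Define

$$
g(t)=|\phi(t)|\sqrt{1-\phi(t)^2}-\big[1+\phi(2t)-2\phi(t)^2\big]. \tag{5}
$$

**Theorem 2.** *Let $N=ab$, let $a$ and $b$ increase to infinity, and fix $t>0$ and $0\le\beta<\infty$. Almost surely $\mathcal S$ exists and acts on the whole $N^2$-dimensional doubled Hilbert space.*

1. *If $g(t)>0$, there is an $r_0<\infty$ such that the fraction of singular values of $\mathcal S$ outside $[1/r_0,r_0]$ tends to zero.*
2. *If $g(t)<0$, there are $c_1,c_2>0$ such that, for every sufficiently large fixed $r$, the fraction exceeding $r$ lies in $[c_1/r,\,c_2/r]$ with probability tending to one.*

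*For the GUE, $g>0$ on $(0,t_*)$ and $g<0$ on $(t_*,\infty)$, for a single time $t_*$. Numerically, $t_*\approx1.13/J$.*

After $t_*$, there are superpositions $\sum_kW_kV_k(t)$ that nearly cancel while their reordered versions do not. The large-$N$ correlators of Ref. [1] are analytic in $t$ and give no sign of this transition. The theorem concerns fractions of the singular values, and we make no claim about the extreme ones before $t_*$.

## II. Unitarity in a Generic Many-Body System

From now on $H$ is arbitrary. At a given time $t$, define

$$
\mathcal A_0=\{x\in\mathcal A(t):[x,\mathcal B]=0\},\qquad
\mathcal B_0=\{x\in\mathcal B:[x,\mathcal A(t)]=0\}.
$$

These are the operators of each probe that do not scatter off the other. We call them *transparent*.

**Theorem 3.** *Fix $t$ and $0\le\beta<\infty$. The matrix $\mathcal S$ exists and is unitary if and only if all of the following hold.*

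1. *$\mathcal K$ is closed under multiplication.*
2. *The algebra $\mathcal K$ has a tracial state $\tau$ with $\tau(V(t)W)=\operatorname{tr}V\operatorname{tr}W$.*
3. *For this $\tau$ there is a $d\in\operatorname{span}\mathcal A_0\mathcal B_0$ with $\langle x\rangle=\tau(dx)$ for all $x\in\mathcal K$.*

Conditions 1 and 2 define a non-degenerate commuting square, a standard notion in subfactor theory [10]. At $\beta=0$ the theorem is close to a restatement of that definition. Its content is that finite temperature admits no new solutions: the Gibbs weights may involve only transparent operators. The proof was suggested by Sołtan's result that finite-dimensional representations of a compact quantum group algebra factor through its Kac quotient [11].

**Corollary 4.**

1. *If $\mathcal S$ is unitary and one of the probes has only scalar transparent operators, then $D_\beta(t)=0$ for all Hermitian $V\in\mathcal A$, $W\in\mathcal B$.*
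2. *Let $R$ be trivial and $0<\beta<\infty$. Then $\mathcal S$ is unitary if and only if*
$$
U=(U_A\otimes U_B)\sum_{i,j}e^{i\theta_{ij}}P_i\otimes Q_j, \tag{6}
$$
*where $\{P_i\}$ and $\{Q_j\}$ are complete families of orthogonal projectors on $A$ and $B$ that commute with $H$ and with the unitaries $U_A,U_B$.*

Thus a bipartite system at finite temperature scatters unitarily only through a phase that depends on conserved charges. There is no conflict with the gravitational construction [6], whose probe algebras are infinite-dimensional.

For probes that are not directly coupled, such as distant sites of a lattice, unitarity over a window of time excludes scrambling entirely. This parallels Aks' theorem that scattering implies particle production [12].

**Proposition 5.** *Suppose that $[[H,V],W]=0$ for all $V\in\mathcal A$, $W\in\mathcal B$. If $\mathcal S$ is unitary on an open interval of times, then $[V(t),W]=0$ for all $V$, $W$ and $t$.*

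The test of Ref. [1] is also not necessary for unitarity. Take three qubits with

$$
H=JZ_AZ_B+J'(Z_A+Z_B)Z_R,\qquad J>0,\qquad \cosh2\beta J'=e^{2\beta J}.
$$

The last condition makes $AB$ maximally mixed. Conjugation by $e^{itJ'Z_AZ_R}$ fixes $\rho$ and $\mathcal B$, and turns $V(t)$ into its evolution under $JZ_AZ_B$. All correlators of $\mathcal A(t)$ and $\mathcal B$ are therefore those of this two-qubit model at infinite temperature. There $\mathcal S$ is unitary, by the "if" part of Corollary 4(2), whose proof includes $\beta=0$. Yet $D_\beta=0$ for all Hermitian operators, while $C_\beta=1-\cos4Jt$ for $V=X_A$, $W=X_B$.

## III. Loss from Coherence

We now quantify the conflict between unitarity and $D_\beta\neq0$. Let $V\in\mathcal A$ and $W\in\mathcal B$ be Hermitian, with $V^2=W^2=1$ and $C_\beta>0$. The lost probability is

$$
\epsilon=\|(1-\Pi)V(t)W\|^2,
$$

which equals $1-\|\mathcal S\,WV(t)\|^2$ whenever $\mathcal S$ exists. Define the *coherent fraction* and the *lost fraction*

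$$
\kappa=\frac{|D_\beta|^2}{2C_\beta},\qquad \ell=\frac{\epsilon}{2C_\beta}.
$$

Both lie in $[0,1]$. The test of Ref. [1] asks that $\kappa$ be of order one, while unitarity requires $\ell=0$.

Ref. [1] assumes that $\langle WV(t)^2W\rangle\approx\langle V(t)W^2V(t)\rangle$. We measure the accuracy of this relation over all incoming states by

$$
\eta=\max_{0\ne x\in\mathcal K}\frac{|\langle xx^\dagger\rangle-\langle x^\dagger x\rangle|}{\langle x^\dagger x\rangle}.
$$

This number involves only time-ordered correlators. It vanishes for relaxed probes, and it can be small only if both probes are nearly maximally mixed. Finally, let

$$
E_V=\langle VHV\rangle-\langle H\rangle,\qquad \chi_V=\operatorname{Tr}(\rho^2V\rho^{-1}V)-1 .
$$

The first is the energy that $V$ injects. The second is an imaginary-time two-point function.

**Theorem 6.** *For every $H$, $t$ and $0\le\beta<\infty$, every such pair $V,W$, and every $\Lambda>1$,*

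$$
2\sqrt\kappa\le\sqrt{\chi_V\,\ell}+\eta, \tag{7}
$$

$$
2\sqrt\kappa\le\sqrt{\Lambda\ell}+(2+\eta)\sqrt{\frac{\beta E_V}{\ln\Lambda}}+\eta. \tag{8}
$$

*In particular, if $\eta=0$ and $\kappa>0$, then for every $0<\delta<1$,*

$$
\ell\ \ge\ 4\delta^2\kappa\,\exp\!\Big[-\frac{\beta E_V}{(1-\delta)^2\kappa}\Big]. \tag{9}
$$

No dimension enters these bounds, and $C_\beta$ may be arbitrarily small. Consider any family of systems in which $\eta\to0$, $\beta E_V$ is bounded, and $\kappa$ is bounded away from zero. By (8), $\ell$ is bounded away from zero as well. For such a family, passing the test of Ref. [1] proves that $\mathcal S$ loses probability at order $C_\beta$. The guaranteed loss is quadratic in $D_\beta$, so it is compatible with coherence at first order in the scattering amplitude [3].

The bounds are sharp. Take three qubits with

$$
H=JZ_AZ_BZ_R,\qquad V=Z_A\cos\alpha+X_A\sin\alpha,\qquad W=X_B,
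$$

where $\beta J>0$. These probes are relaxed at all times, and whenever $C_\beta>0$,

$$
\kappa=\sin^2\!\alpha\,\tanh^2\!\beta J\,\cos^2 2Jt,\qquad
\ell=\frac{\cos^22Jt}{\cosh^2\beta J},\qquad
E_V=2J\sin^2\!\alpha\,\tanh\beta J. \tag{10}
$$

Here (7) is an equality. Letting $t\to0$ and then $\beta J\to\infty$ gives $\kappa\to\sin^2\alpha$ and $\ell\sim4e^{-\beta E_V/\kappa}$. The exponent $\beta E_V/\kappa$ approached in (9) is therefore optimal at every coherent fraction.

## Appendix A: Details of the Calculation for Small Probes

Functions of $H$ are asymptotically free from $\mathcal A\otimes\mathcal B$. We use the resulting moment formula [14, Lectures 14 and 23]. For $x_k\in\mathcal A\otimes\mathcal B$, the limit of $\operatorname{tr}[f_1(H)x_1\cdots f_n(H)x_n]$ is a sum over non-crossing partitions of $x_1,\dots,x_n$. Each term is proportional to the product of the traces of its blocks. The one-block partition has coefficient $\prod_k\int f_k\,d\mu$.

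If $W$ is traceless, every term of $\langle V_1(t)WV_2(t)\rangle$ vanishes, because the block containing $W$ has zero trace. If $W=1$, the limit is $\operatorname{tr}(V_1V_2)$. Exchanging the probes completes the proof of (3). In particular, the Gram matrix of the states $q\,p(t)$ tends to the identity.

It remains to evaluate $\langle p_1(t)^\dagger q_1^\dagger\,p_2(t)q_2\rangle$. If one of the four operators is the identity, (3) gives $\delta_{p_1p_2}\delta_{q_1q_2}$. Otherwise, a contributing partition must join $p_1^\dagger$ to $p_2$ and $q_1^\dagger$ to $q_2$. These two pairs cross, so only the one-block partition survives. It gives $\delta_{p_1p_2}\delta_{q_1q_2}\phi_\beta\phi^3$. ∎

## Appendix B: Details of the Calculation for Complementary Probes

### 1. An exact formula

Write $U=\sum_kV_k\otimes W_k$, with partial transpose $U^\Gamma=\sum_kV_k\otimes W_k^T$. Define linear maps on $\mathcal A\otimes\mathcal B$ by

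$$
\Gamma_1(V\otimes W)=WUV=\sum_kV_kV\otimes WW_k,
$$

$$
\Gamma_2(V\otimes W)=VU^\dagger W=\sum_kVV_k^\dagger\otimes W_k^\dagger W .
$$

The map $\Gamma_1$ acts as $U^\Gamma$ on the row index of $V$ and the column index of $W$. The map $\Gamma_2$ acts as $\overline{U^\Gamma}$ on the other two indices.

For fixed $H_0$, $\det U^\Gamma$ is a real-analytic function of $O$ that is non-zero at $O=1$. So $U^\Gamma$ is almost surely invertible. Since $WV(t)=\Gamma_1(V\otimes W)U^\dagger$, the space $\mathcal K$ then contains all operators, and

$$
\mathcal S(x)=U\,\Gamma_2\Gamma_1^{-1}(xU),\qquad \Gamma_2\Gamma_1^{-1}\cong(U^\Gamma)^{-1}\otimes\overline{U^\Gamma}. \tag{B1}
$$

At $\beta=0$, multiplication by $U$ on either side is unitary. The singular values of $\mathcal S$ are therefore the $N^2$ ratios $s_i/s_j$ of singular values of $U^\Gamma$.

At $\beta>0$ the linear map (B1) is the same, and only the norm changes. Each ratio $\|\mathcal Sx\|/\|x\|$ changes by at most a factor $e^{\beta\|H\|_{\rm op}}$. By the min–max principle, so does each ordered singular value. It suffices to prove Theorem 2 at $\beta=0$.

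### 2. The limiting distribution

We condition on $H_0$ and apply a theorem of Mingo and Popa [9, Theorem 4.3], in the following special case. Consider Haar conjugates of uniformly bounded deterministic matrices whose first and second $*$-moments have real limits. As $a,b\to\infty$, their partial transposes converge in expected $*$-moments. The limit has the same first and second free cumulants, and no higher ones.

Hence $U^\Gamma$ converges to

$$
y=\phi+\sqrt{\tfrac{v+w}{2}}\,y_1+i\sqrt{\tfrac{v-w}{2}}\,y_2,\qquad v=1-\phi^2,\quad w=\phi(2t)-\phi^2,
$$

where $\phi=\phi(t)$ and $y_1,y_2$ are free standard semicircular elements. The numbers $(v\pm w)/2$ are the variances of $\cos Et$ and $\sin Et$ under $\mu$, so $v>|w|$.

Let $\nu$ be the law of $|y|$, which has compact support. Partial transposition preserves the Hilbert–Schmidt norm. For Lipschitz $f$, the average $N^{-1}\sum_if(s_i)$ is thus an $O(N^{-1/2})$-Lipschitz function of the Haar unitary. Concentration on the unitary group [18] shows that the empirical law of the $s_i$ converges to $\nu$ in probability.

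The spectrum of $y$ is known to be an ellipse [16], and $g=0$ when its boundary passes through the origin. We derive the behavior of $\nu$ near zero directly. For $\gamma>0$, take the entrywise trace of the resolvent:

$$
M=(\mathrm{id}\otimes\operatorname{tr})\begin{pmatrix}-i\gamma&y\\y^*&-i\gamma\end{pmatrix}^{-1}
=\begin{pmatrix}i\gamma m&m'\\ \overline{m'}&i\gamma m\end{pmatrix},\qquad
m=\int\frac{d\nu(x)}{x^2+\gamma^2}.
$$

The Dyson equation for matrix-valued semicircular elements [15] reads

$$
M^{-1}=\begin{pmatrix}-i\gamma&\phi\\ \phi&-i\gamma\end{pmatrix}-\begin{pmatrix}vM_{22}&wM_{21}\\wM_{12}&vM_{11}\end{pmatrix}.
$$

Put $u=(\gamma^2m^2+|m'|^2)^{-1}$. The diagonal entries give $u=v+1/m$. The off-diagonal entries give $um'=\phi-w\overline{m'}$, so $m'=\phi/(u+w)$, because $u>|w|$. Therefore

$$
\gamma^2m^2=G(u):=\frac1u-\frac{\phi^2}{(u+w)^2},\qquad u=v+\frac1m. \tag{B2}
$$

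On $[v,\infty)$ we have $(uG)'=\phi^2(u-w)/(u+w)^3\ge0$, and $uG\to1$ at infinity. The sign of $G(v)$ is opposite to that of $g=|\phi|\sqrt v-(v+w)$. As $\gamma\downarrow0$, $u$ decreases to some $u_0\ge v$.

*Case $g>0$.* The function $G$ has a unique zero $u_*>v$, and it is simple. By (B2), $u>u_*$. So $m$ stays bounded, and $u_0=u_*$. The relation $\gamma^2=(u-v)^2G(u)$ can then be inverted near $u_*$. Hence $m$ extends to a real-analytic function of $\gamma^2$ in a neighborhood of zero. By Stieltjes inversion, $\nu$ has no mass near zero.

*Case $g<0$.* Now $G>0$ on $[v,\infty)$, so $\gamma m\to\sqrt{G(u_0)}>0$. Hence, for some $K$ and all $\gamma$,

$$
\nu([0,\gamma])\le2\gamma^2m\le K\gamma .
$$

Integration by parts then gives $\int_{x>k\gamma}x^{-2}d\nu\le2K/(k\gamma)$, and so

$$
\nu([0,k\gamma])\ge\gamma^2m-2K\gamma/k .
$$

Choosing $k$ large, we find that $\nu([0,x])$ lies between two positive multiples of $x$ for small $x$.

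In both cases $\nu(\{0\})=0$. The empirical law of $s_i/s_j$ therefore converges to that of $x/x'$, with $x,x'$ independent samples of $\nu$. In the first case this ratio is bounded above and away from zero. In the second,

$$
\Pr(x/x'>r)=\int\nu\big([0,x/r)\big)\,d\nu(x)
$$

lies between two positive multiples of $1/r$ for large $r$. This proves parts 1 and 2.

### 3. The GUE

Set $J=1$. We use $\phi'(t)=-2\mathsf J_2(2t)/t$ and tabulated values of Bessel functions.

- For $0<t\le0.9$, the Taylor series gives $1-t^2/2\le\phi\le1-0.43t^2$, so $\phi\sqrt v\ge0.49t$. As a function of $E^2$, $\cos Et$ is $(t^2/2)$-Lipschitz, and $\operatorname{Var}(E^2)=1$. So $v+w\le t^4/2\le0.37t$, and $g>0$.
- For $t\ge1.2$, we have $|\phi(t)|\le0.44$ and $\phi(2t)\ge-0.14$. So $g\le0.40+0.39-0.86<0$.
- For $0.9\le t\le1.2$, we have $0.43\le\phi\le0.65$, $\mathsf J_2(2t)\ge0.30$ and $\mathsf J_2(4t)\le0.49$. So
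$$
\tfrac t2\,g'=-\mathsf J_2(2t)\Big[4\phi+\frac{1-2\phi^2}{\sqrt{1-\phi^2}}\Big]+\mathsf J_2(4t)\le-0.516+0.49<0 .
$$

Thus $g$ has exactly one positive zero. ∎

## Appendix C: Details of the Condition for Unitarity

### 1. Proof of Theorem 3

In this subsection $\mathcal A$ stands for $\mathcal A(t)$, and $V$, $V_k$, $p$ denote its elements. On the abstract tensor product $\mathcal A\otimes\mathcal B$, define

$$
\iota(V\otimes W)=WV,\qquad o(V\otimes W)=VW .
$$

Equation (2) says that $\mathcal S\iota=\Pi o$.

**Necessity.** Suppose that $\mathcal S$ is unitary.

*Step 1: $\mathcal K$ is an algebra of dimension $n=a^2b^2$.* For unitary $V,W$ we have $\|\Pi VW\|=\|WV\|=1=\|VW\|$, so $VW\in\mathcal K$. Unitaries span each algebra, so $\mathcal K$ is a $*$-algebra and $o=\mathcal S\iota$.

In particular $\ker\iota=\ker o$. The first kernel is stable under left multiplication by $\mathcal B$ and right multiplication by $\mathcal A$. The second is stable under the other two multiplications. Their common value is thus a proper ideal of the simple algebra $\mathcal A\otimes\mathcal B$, and it is zero.

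*Step 2: two density matrices.* Since $\mathcal S$ preserves inner products,

$$
\langle V_1W_1W_2V_2\rangle=\langle W_1V_1V_2W_2\rangle=\langle V_1V_2W_1W_2\rangle. \tag{C1}
$$

The second equality is the first, applied to the pair $(V_1V_2,1)$. Define $\sigma\in\mathcal A\otimes\mathcal B$ by $\operatorname{tr}[\sigma(V\otimes W)]=\langle VW\rangle$. By (C1),

$$
(\iota z,\iota z')=\operatorname{tr}(\sigma z^\dagger z').
$$

Since $\iota$ is injective, $\sigma$ is positive definite.

Let $n\tau(x)$ be the trace of right multiplication by $x$ on $\mathcal K$. This $\tau$ is a faithful tracial state. Write $\langle x\rangle=\tau(dx)$, with $d\in\mathcal K$ positive definite.

*Step 3: a channel relating them.* The map $\mathcal E(x)=a^{-2}\sum_pp^\dagger xp$ is the $\tau$-orthogonal projection onto the commutant $\mathcal A'$ of $\mathcal A$ in $\mathcal K$. Define

$$
\Phi:\mathcal A\otimes\mathcal B\to\mathcal K,\qquad \Phi(V\otimes W)=V\mathcal E(W).
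$$

Under $\mathcal K\cong\mathcal A\otimes\mathcal A'$, this map is $\mathrm{id}\otimes\mathcal E|_{\mathcal B}$. So $\Phi$ is completely positive, unital and trace-preserving, and the same holds for its adjoint $\Phi^*$ with respect to the two traces. By (C1), $\langle Vp^\dagger Wp\rangle=\langle VW\rangle$. Averaging over $p$ gives

$$
\Phi^*(d)=\sigma. \tag{C2}
$$

For any basis $\{e_j\}$ of $\mathcal K$ that is orthonormal in the thermal inner product, the definition of $\tau$ gives $n\tau(x)=\sum_j\langle e_j^\dagger e_jx\rangle$ for all $x\in\mathcal K$. Hence $d^{-1}=n^{-1}\sum_je_j^\dagger e_j$. Write $\sigma^{-1/2}=\sum_kV_k\otimes W_k$, and choose the orthonormal basis

$$
e_{pq}=\iota\big((p\otimes q)\sigma^{-1/2}\big)=\sum_kqW_k\,pV_k .
$$

We obtain

$$
d^{-1}=\sum_{k,l}V_k^\dagger\,\mathcal E(W_k^\dagger W_l)\,V_l=\Phi(\sigma^{-1}). \tag{C3}
$$

*Step 4: rigidity.* Choi's inequality [17] states that $\Psi(x^{-1})\ge\Psi(x)^{-1}$ for every unital positive map $\Psi$ and positive definite $x$. With (C2) and (C3), it gives

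$$
\Phi^*\Phi(\sigma^{-1})\ge\sigma^{-1}.
$$

The two sides have the same trace, so they are equal. Hence $\tau[\Phi(\sigma^{-1})^2]=\operatorname{tr}\sigma^{-2}$.

Expand $\sigma^{-1}=\sum_pp\otimes w_p$. The last identity becomes

$$
\sum_p\tau\big(|\mathcal E(w_p)|^2\big)=\sum_p\tau\big(|w_p|^2\big).
$$

Since $\mathcal E$ is an orthogonal projection, $\mathcal E(w_p)=w_p$ for every $p$. That is, $\sigma^{-1}\in\mathcal A\otimes\mathcal B_0$.

Equation (C1) includes $\langle VW\rangle=\langle WV\rangle$, so the argument applies to the same $\sigma$ with the probes exchanged. Therefore $\sigma^{-1}=\sum_kV_k'\otimes W_k'$ with all factors transparent. By (C3), $d^{-1}=\sum_kV_k'W_k'$. The span of $\mathcal A_0\mathcal B_0$ is a unital algebra, so it also contains $d$. This is condition 3. Condition 2 follows from

$$
\tau(VW)=\langle d^{-1}VW\rangle=\sum_k\langle V_k'V\,W_k'W\rangle=\operatorname{tr}[\sigma\sigma^{-1}(V\otimes W)].
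$$

**Sufficiency.** Assume conditions 1–3, and write $d=\sum_kV_k'W_k'$ with transparent factors. Commuting these factors and using cyclicity of $\tau$ gives

$$
\langle V_1W_1W_2V_2\rangle=\sum_k\operatorname{tr}(V_k'V_1V_2)\operatorname{tr}(W_k'W_1W_2)=\langle W_1V_1V_2W_2\rangle .
$$

So $\iota z\mapsto oz$ is a well-defined isometry. By condition 1 it maps $\mathcal K$ into itself. It is therefore unitary and satisfies (2). ∎

### 2. Proof of Corollary 4

For part 1, abbreviate $V(t)$ to $V$ and expand

$$
2D_\beta=\langle VWVW-WVWV\rangle+\langle VW^2V-WV^2W\rangle .
$$

The second term vanishes by (C1). If $\mathcal A_0$ is trivial, then $d\in\mathcal B_0$ commutes with $V$. If $\mathcal B_0$ is trivial, then $d$ commutes with $W$. In either case the first term vanishes by cyclicity of $\tau$.

For part 2, suppose that $\mathcal S$ is unitary. Then $\dim\mathcal K=N^2$, so $\mathcal K$ is the full matrix algebra and $d=N\rho$. Since $R$ is trivial, $\mathcal A_0=\mathcal A\cap\mathcal A(t)$ and $\mathcal B_0=\mathcal B\cap\mathcal B(t)$. Since $\beta>0$, the unitary $U$ is a function of $\rho$, and so it lies in $\mathcal A_0\otimes\mathcal B_0$. Consequently

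$$
U^\dagger\mathcal A_0U\subset\mathcal A\cap(\mathcal A_0\otimes\mathcal B_0)=\mathcal A_0 .
$$

Conjugation by $U$ is thus an automorphism of $\mathcal A_0$. It fixes the center, so it is implemented by a unitary $U_A\in\mathcal A_0$. The same argument gives $U_B\in\mathcal B_0$. Then $(U_A\otimes U_B)^\dagger U$ is central in $\mathcal A_0\otimes\mathcal B_0$. This is (6), with $P_i,Q_j$ the minimal central projectors. They commute with $H$ because $H\in\mathcal A_0\otimes\mathcal B_0$.

Conversely, assume (6), with any $\beta\ge0$. For $V=P_iVP_k$ and $W=Q_jWQ_l$, the operator $WV(t)$ is a phase times $U_AVU_A^\dagger\otimes W$, and

$$
V(t)W=e^{i(\theta_{ij}-\theta_{kj}-\theta_{il}+\theta_{kl})}\,WV(t).
$$

So $\mathcal S$ multiplies each block $P_iQ_j\,(\mathcal A\otimes\mathcal B)\,P_kQ_l$ by a phase. The blocks are mutually orthogonal, because the projectors commute with $\rho$. ∎

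### 3. Proof of Proposition 5

On the given interval, $[V(t),W]\in\mathcal K$ by Theorem 3. So this operator and the operators $q\,p(t)$ are linearly dependent. Linear dependence is the vanishing of minors that are analytic in $t$, so it holds at all times. Near $t=0$ the $q\,p(t)$ are independent, and hence $[V(t),W]\in\mathcal K$ there too.

Let $\mathcal L=[H,\cdot\,]$. If the conclusion fails, there is a least $n$ such that $[\mathcal L^nV,W]\neq0$ for some $V,W$. By hypothesis $n\ge2$. Dividing $[V(t),W]$ by $t^n$ and letting $t\to0$ shows that $[\mathcal L^nV,W]$ acts on $AB$ alone.

By minimality, $x=\mathcal L^{n-1}V$ commutes with $\mathcal B$, so it acts on $AR$. By hypothesis and the Jacobi identity, $\mathcal LW$ commutes with $\mathcal A$, so it acts on $BR$. Applying $\mathcal L$ to $[x,W]=0$ gives

$$
[\mathcal L^nV,W]=-[x,\mathcal LW].
$$

The right side is a sum of terms $V'\otimes W'\otimes[r,r']$, so its partial trace over $R$ vanishes. An operator on $AB$ with this property is zero, which is a contradiction. ∎

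## Appendix D: Details of the Bounds on the Loss

### 1. Proof of Theorem 6

Abbreviate $V(t)$ to $V$, which changes neither $E_V$ nor $\chi_V$. The modular operator $\Delta x=\rho x\rho^{-1}$ satisfies $(x,\Delta y)=\langle yx^\dagger\rangle$. It is therefore positive, and

$$
\|\Delta^{1/2}x\|=\|x^\dagger\|,\qquad \eta=\|\Pi(\Delta-1)\Pi\|_{\rm op}.
$$

Set

$$
h=W[V,W]=WVW-V,\qquad \xi=(\Delta-1)V .
$$

The operator $h$ is Hermitian, with $\|h\|^2=2C_\beta$. Also $\|\xi\|^2=\chi_V$ and

$$
(\xi,h)=\langle hV\rangle-\langle Vh\rangle=-2D_\beta .
$$

Decompose $h=x+y$, with $x=\Pi h$. Left multiplication by $W$ is unitary and preserves $\mathcal K$, so it commutes with $\Pi$. Since $WV\in\mathcal K$, it follows that $\|y\|^2=\epsilon$. Since $V$ and $x$ lie in $\mathcal K$, we have $|(\xi,x)|\le\eta\|x\|\le\eta\sqrt{2C_\beta}$. Therefore

$$
2|D_\beta|\le|(\xi,y)|+\eta\sqrt{2C_\beta}. \tag{D1}
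$$

The Cauchy–Schwarz inequality now gives (7).

For (8) we use detailed balance, much as in uncertainty relations derived from fluctuation theorems [13]. Let $\omega$ be the spectral measure of $\Delta$ in the state $V$. In the energy basis, it places weight $\rho_k|V_{jk}|^2$ at $\lambda=\rho_j/\rho_k$. Its weight at $1/\lambda$ is thus $\lambda$ times its weight at $\lambda$, and

$$
\int d\omega=\int\lambda\,d\omega=1,\qquad
\beta E_V=-\int\ln\lambda\,d\omega=\int_{\lambda>1}(\lambda-1)\ln\lambda\,d\omega .
$$

Split $\xi=\xi_-+\xi_+$ into the parts with $\lambda\le\Lambda$ and $\lambda>\Lambda$. For $0<\lambda\le\Lambda$ we have $(\lambda-1)^2\le1+(\Lambda-1)\lambda$, so $\|\xi_-\|^2\le\Lambda$. For the other part,

$$
\|\Delta^{-1/2}\xi_+\|^2=\int_{\lambda>\Lambda}\frac{(\lambda-1)^2}{\lambda}\,d\omega\le\int_{\lambda>\Lambda}(\lambda-1)\,d\omega\le\frac{\beta E_V}{\ln\Lambda}.
$$

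Because $h$ is Hermitian,

$$
\|\Delta^{1/2}y\|=\|h-x^\dagger\|\le\big(1+\sqrt{1+\eta}\big)\sqrt{2C_\beta}\le(2+\eta)\sqrt{2C_\beta}.
$$

Combining these estimates,

$$
|(\xi,y)|\le\sqrt{\Lambda\epsilon}+(2+\eta)\sqrt{2C_\beta\,\beta E_V/\ln\Lambda}.
$$

Inserting this in (D1) gives (8).

If $\kappa>0$, then $\xi\ne0$, and so $\beta E_V>0$. For $\eta=0$, the choice $\ln\Lambda=\beta E_V/[(1-\delta)^2\kappa]$ in (8) gives (9). ∎

### 2. The three-qubit example

The operator $Z_B$ commutes with $\rho$ and with $\mathcal A(t)$. So $\langle V_1(t)WV_2(t)\rangle$ vanishes for $W=X_B,Y_B$. For the conserved operators $W=1,Z_B$, it is an equal-time expectation in the reduced state of $AB$, which is maximally mixed. This proves the first half of (3). The second follows by exchanging the probes and translating in time. Hence $\eta=0$, and $\xi\perp\mathcal K$.

Put $\zeta=Z_AZ_BZ_R$ and $X=X_A(t)=X_Ae^{2iJt\zeta}$. The vector $e=X(\zeta+\tanh\beta J)$ has $\|e\|^2=\cosh^{-2}\beta J$. Directly,

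$$
\xi=\sin\alpha\,\sinh(2\beta J)\,e,\qquad h=\sin\alpha\;X(e^{-4iJt\zeta}-1).
$$

Since $X\in\mathcal K$ and $e\perp\mathcal K$, we get $y=-i\sin\alpha\,\sin(4Jt)\,e$. This is parallel to $\xi$, so (7) is an equality. We read off

$$
2C_\beta=4\sin^2\!\alpha\,\sin^22Jt,\qquad
|D_\beta|=\sin^2\!\alpha\,\tanh\beta J\,|\sin4Jt|,\qquad
\epsilon=\frac{\sin^2\!\alpha\,\sin^24Jt}{\cosh^2\beta J}.
$$

Together with $E_V=-2J\sin^2\!\alpha\,\langle\zeta\rangle$ and $\langle\zeta\rangle=-\tanh\beta J$, these give (10). ∎
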